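# A Power Law for Molecular Communication with Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the information that diffusion can carry across a fixed distance in time $t$, when any number of relays may help and all nodes together release at most $m$ molecules. The molecules perform independent Brownian motions in $\mathbb R^n$. The relays are stationary balls of any size, separated by gaps at least proportional to their radii, and may follow any strategy. With $t$ measured in diffusion times and $m\ge t\ge1$, the capacity of the best network is $\Theta(m^{(n+1)/(n+2)}t^{1/(n+2)})$, which is $\Theta(m^{4/5}t^{1/5})$ in three dimensions. Without relays, the growth in $m$ at fixed $t$ is slower than every power. The upper bound allows feedback, cooperation, passive sensing and selective removal of molecules. The lower bound uses absorbing spheres and on-off keying. For $1\le m\le t$, the capacity is $\Theta(m\log(2t/m))$. For $t\le1/2$ and $m$ at least a large constant times $t^{-1}\log^2(1/t)$, we determine it up to logarithmic factors in $1/t$.

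## I. Introduction

A diffusing molecule needs a time proportional to $d^2$ to travel a distance $d$. Cells overcome this slowness with relays, which detect a signalling molecule and emit more of it [2], and the same remedy has been proposed for nanomachines. The authors of [3] computed the capacity gain from a relay. Error rates and information rates of decode-and-forward chains were found in [4], [5], and the saving in molecules from shorter hops was estimated in [6]. The trade-off between the density and the rate of parallel links was studied in [7]. Each of these works analyzes a chosen topology and protocol, so none of them bounds what the best network could do.

For a single link, Eckford and Chae [1] sought laws that hold for all strategies. They asked whether capacity should be counted in bits per second, bits per molecule, or bits per second per molecule. In discrete time, they found logarithmic growth in the time $t$ alone and in the number of molecules $m$ alone, and linear growth when the two are proportional. Continuous-time bounds appear in [8], [9], including achievable rates that are polylogarithmic in $m$ [9]. Bryant and Machta [10] found that direct diffusive signalling becomes exponentially costly beyond the diffusion length, and noted that relays lie outside their analysis.

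In this paper we drop the assumption of [1] that only the transmitter releases molecules, and charge every release in the network to the same budget $m$. We work in continuous time and optimize over all placements and strategies of stationary, separated, ball-shaped relays. Our main result is that, for $m\ge t\ge1$,

$$C(t,m)=\Theta\!\left(m^{\frac{n+1}{n+2}}\,t^{\frac1{n+2}}\right).$$

Relays therefore turn the dependence on $m$ into a power law, and no protocol in this model improves on that law by more than a constant factor. The units proposed in [1] appear at the edges of this range, up to logarithms: bits per molecule when $m\le t$, and bits per second per molecule in a range of short sessions.

The main work is the upper bound, for which we know no precedent covering all relay placements. We show that everything beyond a random moving cut can be simulated exactly from a short list of corrections to molecule counts. Several ingredients are borrowed. Bounding a network by simulating it with bits is the idea of network equivalence [11]. Moving cuts come from distributed computing [12], [13], and the reflection coupling is that of [14]. Our lower bound routes through Voronoi cells, as in [15].

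Section II gives the model. Section III proves the power law, and Section IV treats scarce molecules and short sessions. The communication schemes are analyzed in the Appendix.

## II. Model and notation

We write $\mathcal B(z,a)$ for the open ball with centre $z$ and radius $a$, and $u^+=\max(u,0)$. Logarithms are natural.

### A. Molecular communication model

Let $d$ be the distance to be crossed and $D$ the diffusion coefficient. We measure length in units of $d$ and time in units of $d^2/(2D)$. The session is the interval $[0,t]$. Our assumptions are as follows.

1. The medium is $\mathbb R^n$, $n\ge1$, and is initially empty. There are $k\ge1$ species, and molecules of one species are indistinguishable. Between release and removal, molecules perform independent standard Brownian motions.
2. Each node occupies a fixed *territory*. The transmitter occupies the origin. The receiver occupies a closed set $\mathcal P\subseteq\{|x|\ge1\}$.
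3. There are finitely many relays. Relay $i$ occupies a closed ball, disjoint from $\mathcal P$, with centre $z_i$ and radius $a_i>0$. The balls $\mathcal B(z_i,2a_i)$ are pairwise disjoint and do not contain the origin.
4. A node continuously observes the positions and species of the molecules in its territory. At any time it may release a molecule at any point of its territory, or remove one that is there.
5. A node acts causally on its own observations and on a random seed shared by all nodes. The transmitter also knows the message $W$, which is independent of the seed.
6. All nodes together release at most $m$ molecules, where $m\ge1$.

Formally, the time of a node's next action is a stopping time for its information, and the action is determined by that information. There are at most $2m$ actions. The run is a measurable function of $W$, the seed, and the Brownian motions that drive the molecules.

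Some separation condition is needed in assumption 3, since a relay that almost touched both ends would act as a wire. Assumption 4 includes absorbing spheres, transparent sensors, and fixed enzymes that destroy or convert molecules. A conversion counts as a removal and a release. Clocks, memory and computation are free. The model does not include flow, moving relays, or reactions between two diffusing molecules.

Let $Y$ consist of the seed and the receiver's observations. We define

$$C(t,m)=\sup I(W;Y),$$

where the supremum is over message distributions, receivers, relay placements and strategies.

### B. Scaling notation and standard facts

Unless stated otherwise, constants depend only on $n$, including those implied by $O$, $\Omega$ and $\Theta$. Thus each bound holds uniformly over its stated range of $t$, $m$ and $k$.

For a standard Brownian motion $X$ in $\mathbb R^n$ started at $0$, with first coordinate $X^1$, and for $a,b,s>0$, we use the following facts [16]:

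$$\Pr\Big(\sup_{u\le s}|X_u|\ge a\Big)\le\frac{ns}{a^2},\qquad \Pr\Big(\sup_{u\le s}X^1_u<a\Big)\le\frac{2a}{\sqrt{2\pi s}},\tag{1}$$

$$\Pr\big(X^1_u\ge a+bu\text{ for some }u\ge0\big)=e^{-2ab}.\tag{2}$$

## III. Scaling with many molecules

### A. Overview of main results in this section

A rough count explains the exponents. A hop of length $1/K$ takes time $K^{-2}$ and needs a constant number of molecules per bit. About $K^{n-1}$ chains of such hops fit side by side. Together they carry $tK^{n+1}$ bits at a cost of $K$ molecules per bit, so the budget allows $m=tK^{n+2}$.

Lemma 1 turns this count into a reliable scheme, although all traffic must leave a single point and all hops interfere. Lemma 2 bounds every network. Theorem 1 combines the two.

### B. Lower bound

**Lemma 1.** *There is a constant $c_0$ with the following property. Let $K\ge1$ and $1\le P\le K^n$ be integers with $tK\ge c_0\log(2K)$. Then a network of $O(K^n)$ absorbing relays, using one species and at most $PtK^2$ molecules, conveys $\Omega(PtK)$ bits in time $t$ with error probability $e^{-\Omega(tK)}$. Its receiver is an absorbing ball that records only arrival times. Moreover, with $k$ species,*

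$$C(t,m)=\Omega(kPtK)\qquad\text{whenever } m\ge kPtK^2.$$

*Proof.* See Appendix A. ∎

### C. Upper bound

**Lemma 2.** *Let $K_*=\max\{1,\ 1/t,\ (m/(kt))^{1/(n+2)}\}$. For all $t>0$ and $m,k\ge1$,*

$$C(t,m)=O\!\left(\frac m{K_*}\log\Big(1+\frac{ktK_*^{n+2}}m\Big)\right).$$

*Proof.* Fix a network and its strategies. We construct randomness $U$, independent of $W$, and a discrete transcript $T$ such that $Y$ is a function of $(U,T)$. We then bound the entropy of $T$.

*Step 1: A random moving cut.* For $x\in\mathcal B(z_i,2a_i)$, let

$$\pi(x)=z_i+2\,(|x-z_i|-a_i)^+\,\frac{x-z_i}{|x-z_i|},\qquad \pi(z_i)=z_i,$$

and let $\pi(x)=x$ elsewhere. This map is continuous and 2-Lipschitz, collapses each relay to its centre, and fixes the origin. In $\mathcal B(z_i,2a_i)$, with $u=|x-z_i|$, the condition $|z_i|\ge2a_i$ gives

$$|\pi(x)|\ge2a_i-2(u-a_i)^+\ge2\min(u,2a_i-u)=2|\pi(x)-x|.$$

Hence $|\pi(x)|\ge\frac23|x|$ for all $x$.

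Let $r$ be uniform on $[\frac16,\frac13]$ and independent of $W$ and the seed. Put $v=1/(3t)$. The *depth* of $x$ at time $s$ is

$$\ell(x,s)=r+vs-|\pi(x)|.$$

A point is *upstream* if its depth is positive, and *downstream* otherwise. Upstream points lie in $\mathcal B(0,1)$ and have depth less than 1. The transmitter is always upstream and the receiver is always downstream. Each relay lies entirely on one side, and once upstream it remains upstream.

Put $\lambda_j=2^{-j}$. An upstream point has *level* $j$ if $\lambda_j/2<\ell\le\lambda_j$. Let $J$ be the least nonnegative integer with $\lambda_J\le t$, so that $v\lambda_j\le\frac13$ for $j\ge J$. Fix $\epsilon>0$ so small that

$$\theta:=1056\,n\epsilon^2+2\sqrt n\,\epsilon\le\tfrac1{32},$$

and put $\delta_j=\epsilon^2\lambda_j^2$.

Suppose $x$ has level $j\ge J$ at time $s$. If $|x'-x|\le\lambda_j/16+\sqrt n\,\epsilon^2\lambda_j$ and $0\le s'-s\le4\delta_j$, then the two depths differ by at most $\lambda_j/4$. Therefore

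$$\lambda_j/4<\ell(x',s')\le5\lambda_j/4.\tag{3}$$

In particular, $x'$ has level $j-1$, $j$ or $j+1$ at time $s'$.

*Step 2: The replica.* For each $j\ge J$, partition space into a grid of cubes of side $\epsilon^2\lambda_j$. A *cell* of level $j$ consists of a time $s\in[0,t]\cap\delta_j\mathbb Z$ and the points of one such cube that have level $j$ at time $s$. Empty cells are discarded. Cells with the same time are disjoint. A *transcript* assigns an integer to each pair of a cell and a species, with finitely many nonzero entries.

Let $U$ consist of $r$, the seed, and independent Brownian motions $\beta_1,\beta_2,\dots$. Given $U$ and a transcript, we run a second system of molecules, the *replica*, as follows.

- Replica molecules are numbered in order of creation, with a fixed rule for ties. The $i$th moves by the increments of $\beta_i$.
- Each node runs its strategy on the replica molecules for as long as it is downstream. Upstream nodes are absent.
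- At the time of a cell, an entry $a>0$ adds $a$ molecules of the given species at the centre of the cube. An entry $a<0$ removes the $|a|$ lowest-numbered molecules of that species in the cell.

The replica is a function of $U$ and the transcript alone.

*Step 3: Coupling.* We now build the true system, the replica and the transcript $T$ together. A true molecule and a replica molecule of the same species may be partners in one of two ways.

- *Twins* have the same position and move together.
- In a *mirror pair*, the true molecule is the reflection of the replica molecule in the hyperplane bisecting their positions at the time of pairing. If they meet, they become twins.

A molecule of either system that has no partner is a *single*. Each true molecule has its own independent Brownian motion, not included in $U$, whose increments it follows while single. The rules are these.

(a) An action of a downstream node is performed in both systems, and creates or removes a pair of twins. Coincident molecules of one species may exchange partners to resolve ties.

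(b) A release by an upstream node creates a true single. A removal by an upstream node leaves the partner, if there is one, as a replica single.

(c) At the time of a cell, the cell is *checked*. For each species, the entry of $T$ is the number of true molecules in the cell minus the number of replica molecules in it. The replica is corrected as in Step 2. Among the molecules in the cell and those just added, equally many true and replica molecules now lack a twin. These are matched into mirror pairs.

(d) A mirror pair formed at level $j$ is split into two singles if, before it meets, time $\delta_j/8$ elapses or its members move distance $\lambda_j/16$ from where they started.

At any one instant the checks come last and are performed simultaneously.

By (3), a mirror pair formed at level $j$ stays in levels $j-1,j,j+1$. The next check at any of these levels is at least $\delta_j/4$ later, so a mirror pair is never checked. Consequently, if a checked cell contains $a$ true singles and $a'$ replica singles of some species, its entry is $a-a'$, and at most $\max(a,a')$ mirror pairs are formed. A check with no singles changes nothing.

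Step 4 shows that all downstream molecules have twins and that only finitely many operations occur. Until that is established, we stop the coupling if either property fails, and let the true molecules continue on their own motions.

At each time, the increment of each true molecule is an orthogonal transformation of the increment of one of our independent Brownian motions. No two true molecules use the same one at the same time. Extend each true molecule's driving process before release and after removal by its own motion. By Lévy's characterization, these driving processes are independent Brownian motions in the joint filtration, and so are independent of $r$, $W$ and the seed. Hence the true system has the correct law and is independent of $r$.

It follows that, given the true run, the depth at which any particular action takes place has a probability density bounded by 6.

*Step 4: Counting singles.* We group the history of the singles into *trials*. A single that appears at a level $j>J$ starts a trial of level $j$ at once. A single that appears at a level at most $J$ waits until it is checked at level $J$ or reaches level $J+1$. It then starts a trial of that level.

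A trial of level $j$ can fail in two ways.

First, its single may move distance $\lambda_j/16$ before being checked. We then regard it as a newly appearing single. A trial of level $J$ is checked immediately. For $j>J$, every multiple of $\delta_{j-1}=4\delta_j$ is a check time for all three levels in (3). So by (1), this failure has probability at most $1024n\epsilon^2$.

Second, we assign the mirror pairs formed at a check to distinct trials checked there, and a trial fails if its pair is split under rule (d). This creates two singles. A pair formed at level $i$ starts within $\sqrt n\,\epsilon^2\lambda_i/2$ of its hyperplane. By (1), it is split with probability at most $32n\epsilon^2+2\sqrt n\,\epsilon$.

Thus, conditionally on the past, a trial fails with probability at most $\theta$. A failure leads to at most two further trials, its *children*. By (3), their levels differ from the parent's by at most 2. Since $2\theta\le1/16$, a trial of level $i$ has in expectation at most

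$$\sum_{g\ge|i-j|/2}16^{-g}\le2\cdot4^{-|i-j|}\tag{4}$$

descendants of level $j$, counting itself.

Every trial without a parent, called a *root*, comes from an upstream action, and each action gives at most one root. An action at depth $\ell$ creates its single at depth at least $\ell/5$. Indeed, the single is at the place of the action unless the action removes a member of a mirror pair, and then (3) applies to both members.

For $j\ge J+2$, a root of level $j$ therefore needs an action with $0<\ell\le5\lambda_j$. The expected number of such actions is at most $2m\cdot6\cdot5\lambda_j$.

We claim that the expected number of roots of levels $J$ and $J+1$ is $O(m\lambda_J)$. This is immediate if $J=0$. Otherwise $t<2\lambda_J$, so $1/v<6\lambda_J$. A single created by an action at depth $\ell>10\lambda_J$ must lose depth at least $\ell/10$ before its trial starts. Its displacement $X_u$ after time $u$ must then satisfy $2|X_u|\ge\ell/10+vu$ for some $u$. Applying (2) to each coordinate and sign bounds the probability of this by $2ne^{-v\ell/(20n)}$. The expected number of these roots is thus at most

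$$12m\Big(10\lambda_J+\int_0^\infty2ne^{-v\ell/(20n)}\,d\ell\Big)=O(m\lambda_J).$$

Combining the root counts with (4), the expected number of trials of level $j$ is

$$O\Big(\sum_{i\ge J}m2^{-i}4^{-|i-j|}\Big)=O(m2^{-j}).\tag{5}$$

In particular, there are almost surely finitely many trials, and hence finitely many operations. A molecule without a twin is either waiting at a level at most $J$ or confined by (3), so it is upstream. The coupling therefore never stops, and every downstream node sees the same thing in both systems. This proves that $Y$ is a function of $(U,T)$. Since $U$ is independent of $W$,

$$I(W;Y)\le I(W;T\mid U)\le H(T\mid r).\tag{6}$$

*Step 5: Entropy of the transcript.* Let $T_j$ be the vector of entries of level $j$. Its $\ell_1$ norm is at most the number of trials of levels $j-1,j,j+1$.

At level $j$ there are $O(t\lambda_j^{-2})$ check times, because $\delta_j\le t$. There are $O(\lambda_j^{-n})$ cubes meeting $\mathcal B(0,1)$. A given cube contains a point of level $j$ at a given time with probability $O(\lambda_j)$ over $r$. So for a constant $c$, the expected length and expected $\ell_1$ norm of $T_j$ are at most, respectively,

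$$A_j=c\,kt\,2^{j(n+1)},\qquad S_j=c\,m\,2^{-j}.$$

Compare the law of $T_j$ given $r$ with independent entries of probability proportional to $e^{-\mu|a|}$, $a\in\mathbb Z$. This gives $H(T_j\mid r)\le\mu S_j+A_j\log\coth(\mu/2)$ for every $\mu>0$. With $x_j=A_j/S_j$ and $\mu=\log(1+2x_j)$, we get

$$H(T_j\mid r)\le S_j\log(1+2x_j)+A_j\log(1+1/x_j).\tag{7}$$

Let $j_*$ be the least integer with $2^{j_*}\ge K_*$. Then $j_*\ge J$ and $x_{j_*}\ge1$.

For $j\ge j_*$, the bound (7) is $O\big(S_j(\log(1+x_{j_*})+j-j_*)\big)$. These terms sum to $O(S_{j_*}\log(1+x_{j_*}))$.

Levels $J\le j<j_*$ exist only if $K_*=(m/(kt))^{1/(n+2)}$, in which case $x_{j_*}=\Theta(1)$. For these levels (7) is $O(A_j(j_*-j))$, and the sum is $O(A_{j_*})=O(S_{j_*})$.

Since $K_*\le2^{j_*}<2K_*$, the lemma follows from (6). ∎

### D. The power law

**Theorem 1.** *For $t\ge1$ and $m\ge kt$,*

$$C(t,m)=\Theta\!\left(m^{\frac{n+1}{n+2}}\,(kt)^{\frac1{n+2}}\right).$$

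*Proof.* Here $K_*=(m/(kt))^{1/(n+2)}$, and Lemma 2 gives the upper bound. For the lower bound, apply Lemma 1 with $K=\lfloor K_*\rfloor$ and $P=K^n$.

If the condition $tK\ge c_0\log(2K)$ fails, then $t$ and $K$ are bounded, and the claimed order is $\Theta(k)$. This is attained by sending or withholding one molecule of each species at time 0, with the absorbing receiver $\{|x|\ge1\}$. ∎

For fixed $k$, the error probability in Lemma 1 tends to zero as $m\to\infty$ in this range. So the law describes reliable communication as well as mutual information.

In physical units, a session of $\tau$ seconds in the range of Theorem 1 carries $\Theta(m^{(n+1)/(n+2)}(kD\tau/d^2)^{1/(n+2)})$ bits. If $R$ is the resulting rate in bits per second, the cost is

$$\Theta\!\left(\big(Rd^2/(kD)\big)^{1/(n+1)}\right)\ \text{molecules per bit.}$$

In three dimensions, this grows as the fourth root of the rate and the square root of the distance.

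The next statement shows that the power law is due to the relays and not to the use of continuous time.

**Corollary 1.** *Fix $t>0$ and $k$, and let constants depend on them. As $m\to\infty$, $C(t,m)=\Theta(m^{(n+1)/(n+2)})$. If no relays are allowed, the capacity is $O(m^\zeta)$ for every fixed $\zeta>0$.*

*Proof.* The first claim follows from Lemmas 1 and 2 as above, since $K\to\infty$.

Without relays, all upstream actions take place at the origin, at depth at least $1/6$. All roots therefore have bounded level. Given $\kappa\ge1$, decrease $\epsilon$ until $2\theta\le4^{-\kappa}$. The bound (4) becomes $2\cdot2^{-\kappa|i-j|}$, so we may take $S_j=cm2^{-\kappa j}$. The terms (7) decay geometrically on both sides of the level at which $A_j$ and $S_j$ are comparable. Their sum is $O(m^{(n+1)/(n+1+\kappa)})$, and $\kappa$ is arbitrary. ∎

## IV. Scaling with few molecules or little time

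The other two terms in $K_*$ correspond to two further regimes. When molecules are scarce, relays gain at most a constant factor. The logarithmic law in $t$ and the linear law of [1] then hold for the best network as well.

**Lemma 3.** *For $t\ge1$ and $1\le m\le kt$, a link without relays achieves $I(W;Y)=\Omega(m\log(2kt/m))$.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *For $t\ge1$ and $1\le m\le kt$,*

$$C(t,m)=\Theta\big(m\log(2kt/m)\big).$$

*Proof.* Combine Lemma 3 with Lemma 2, in which $K_*=1$. ∎

When the session is shorter than the diffusion time, a bit needs about $1/t$ hops to arrive before the deadline. In this regime our bounds leave a logarithmic gap. Put

$$G(t,m)=\min\left\{mt,\ m^{\frac{n+1}{n+2}}t^{\frac1{n+2}}\right\}.$$

**Lemma 4.** *There is a constant $c_1$ such that, for $k=1$, $t\le1/2$ and $m\ge c_1t^{-1}\log^2(1/t)$, we have $C(t,m)=\Omega\big(G(t,m)/\log(1/t)\big)$.*

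*Proof.* See Appendix C. ∎

**Theorem 3.** *For $k=1$, $t\le1/2$ and $m\ge c_1t^{-1}\log^2(1/t)$, the capacity is within a factor $O(\log(1/t))$ of $G(t,m)$. If also $m\le t^{-(n+1)}$, it is within this factor of $mt$.*

*Proof.* Lemma 4 gives the lower bound. In Lemma 2 we have $m/K_*=G(t,m)$ and $tK_*^{n+2}/m\le t^{-(n+1)}$, which gives the upper bound. ∎

## Appendix

### A. Proof of Lemma 1

We choose constants $\eta$, $M$, $\gamma$ and $c_0$, in that order.

*Placement.* Let $z_*=(2,0,\dots,0)$, $\alpha=\frac{n-1}{n+1}$ and $\rho_0=K^{-(n+1)/2}$. For a constant $\eta\le1/100$, define the local hop scale $\sigma$ by

$$\rho(x)=\max\{\rho_0,\ \min(|x|,|x-z_*|)\},\qquad \sigma(x)=\eta\,\rho(x)^\alpha/K.$$

For $n\ge2$, hops are thus shorter near the two ends, where traffic is concentrated. Since $\rho_0^{\alpha-1}=K$, the function $\sigma$ is $\eta$-Lipschitz and satisfies $\sigma\le\eta\rho$. Write $\sigma_z=\sigma(z)$.

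Let $Z$ be a maximal subset of $\{|x|\le10n\}$ that contains $0$ and $z_*$ and for which the balls $\mathcal B(z,\sigma_z)$ are disjoint. Then $\sigma_z=O(1/K)$ for $z\in Z$, and

$$|Z|=O\Big(\int_{|x|\le11n}\sigma(x)^{-n}dx\Big)=O(K^n).$$

Let $V_z$ be the closed Voronoi cell of $z$. By maximality, each $x$ with $|x|\le10n$ has some $z\in Z$ with $|x-z|<\sigma(x)+\sigma_z$. Using the Lipschitz bound, we get

$$|x-z|\le3\sigma(x),\qquad 0.97\le\sigma_z/\sigma(x)\le1.03\qquad(x\in V_z,\ |x|\le10n).\tag{8}$$

Every $z\in Z\setminus\{0\}$ has a *core*, the closed ball of radius $\sigma_z/4$ about $z$, which absorbs every molecule that hits it. The core of $z_*$ is the receiver. Each remaining $z\ne0$ is a relay with territory radius $\sigma_z/2$. This placement satisfies assumptions 2 and 3.

*Routes.* For each of the $K^{n-1}$ points $y\in\{1\}\times\{0,\frac1K,\dots,\frac{K-1}K\}^{n-1}$, take the polygonal line from $0$ through $y$ to $z_*$. Join two nodes if their Voronoi cells share a point of this line. Since the line is connected, there is a simple path from $0$ to $z_*$ in this graph. Choose one and call it a *route*.

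Along the line,

$$\int\frac{ds}{\sigma}\le\frac{2K}\eta\int_0^{\sqrt n}u^{-\alpha}du=O(K).$$

On a piece of the line with $\int ds/\sigma\le1$, the scale $\sigma$ varies by at most a factor $e^\eta$. By (8) and a volume comparison, such a piece meets $O(1)$ Voronoi cells. Hence every route has at most $h$ hops, for an integer $h=O(K)$.

We next show that

$$\text{the number of routes through }z\text{ is }O\big(\rho(z)^{-2\alpha}\big)=O\big((K\sigma_z)^{-2}\big).\tag{9}$$

If $\rho(z)=\rho_0$, this holds because $\rho_0^{-2\alpha}=K^{n-1}$. Otherwise, suppose that the segment from $0$ to $y$ meets $V_z$ at $x$. By (8), $|x-z|\le4\sigma_z$ and $|x|\ge\rho(z)/2$. The first coordinate of $x$ then satisfies $x_1\ge\rho(z)/(2\sqrt n)$, and $y=x/x_1$. All such $y$ therefore lie within $O(\sigma_z/\rho(z))$ of each other. Their number is

$$O\big((1+K\sigma_z/\rho(z))^{n-1}\big)=O\big(\rho(z)^{-2\alpha}\big),$$

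since $\rho(z)=O(1)$ and $(1-\alpha)(n-1)=2\alpha$. The segments from $y$ to $z_*$ are handled in the same way.

*A single hop.* For a hop from $w$ to $z$, let $x$ be a point of the line in $V_w\cap V_z$. Node $w$ releases molecules where the segment from $w$ to $x$ leaves its territory. For the transmitter, this is the origin.

A point of $V_w$ is at distance at least $|w-w'|/2\ge(\sigma_w+\sigma_{w'})/2$ from any other node $w'$. It is therefore at least $\sigma_w/2$ from the core of $w'$. The same holds for $V_z$. So the path from the release point through $x$ to $z$ stays at least $\sigma_w/4$ from every core except that of $z$. By (8), this path has length at most $7\sigma_w$, and $0.9\le\sigma_z/\sigma_w\le1.1$.

Consider a point that traverses the path at constant speed in time $\sigma_z^2$. By scaling and the Cameron–Martin formula, a molecule stays within $\sigma_w/10$ of this point with probability at least a constant $p_0>0$. In that case $z$ absorbs it within time $\sigma_z^2$. Choose $M$ with $(1-p_0)^M\le1/100$.

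*Interference.* Let $|x|\le7n$. Take two opposite points at distance $4\sigma(x)$ from $x$. By (8), their nearest nodes are distinct, so one of these nodes has a core. That core has radius at least $\sigma(x)/8$ and centre within $8\sigma(x)$ of $x$. A molecule at $x$ is therefore absorbed before leaving $\mathcal B(x,10\sigma(x))$ with probability at least $p_1>0$, where $p_1$ does not depend on $\eta$. Fix $\eta$ so small that

$$1-p_1\le(1+10\eta)^{-(n+2)}.$$

Follow a molecule released at $x_0$ by a node on a route, through its successive exits from balls $\mathcal B(x_i,10\sigma(x_i))$. The quantity $\sigma(x_0)+\eta|x-x_0|$ is at least $\sigma(x)$, so it grows by a factor of at most $1+10\eta$ in each step. To reach distance $L$, the molecule must survive at least

$$\frac{\log(1+\eta L/\sigma(x_0))}{\log(1+10\eta)}-1$$

complete steps. Nodes on routes lie within $3n$ of the origin, so for $L\le3n$ all these steps start within $7n$. By the strong Markov property, the probability of reaching distance $L$ is $O((\sigma(x_0)/L)^{n+2})$.

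For nodes $w,z$ on routes, let $q(w,z)$ be the probability that a molecule from $w$ is ever absorbed by $z$, maximized over the release points of $w$. If $w\ne z$, the molecule must travel at least $|w-z|/2$. Hence

$$\sum_w\frac{q(w,z)}{\sigma_w^2}\le\frac1{\sigma_z^2}+O\Big(\sum_{w\ne z}\frac{\sigma_w^n}{|w-z|^{n+2}}\Big)=O(\sigma_z^{-2}).\tag{10}$$

For the last step, note that the balls $\mathcal B(w,\sigma_w)$ are disjoint, lie outside $\mathcal B(z,\sigma_z)$, and satisfy $|x-z|\le2|w-z|$ at each of their points $x$. The last sum is thus $O\big(\int_{|x-z|\ge\sigma_z}|x-z|^{-n-2}dx\big)$.

*Signalling.* Divide the session into $h+K$ frames of length $F=\Theta(t/K)$. Divide each frame into $b=\lfloor\gamma tK\rfloor$ equal slots. The message consists of $P$ packets of $\lfloor b/4\rfloor$ bits, with at most $K$ packets assigned to each route. The packets of a route are launched in successive frames and advance one hop per frame.

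On each hop, the packet is encoded with a binary code of length $b$ and minimum distance greater than $b/5$. The Gilbert–Varshamov bound provides such a code with at least $2^{b/4}$ words. The $i$th code bit has a *pulse time*, uniform in the first half of slot $i$. All pulse times are independent and are taken from the seed.

At the pulse time, the sender releases $M$ molecules for a 1 and none for a 0. The next node $z$ reads a 1 if it absorbs any molecule in the following window of length $\sigma_z^2$. At the end of the frame, it decodes to the nearest codeword.

*Errors.* Draw $M$ trajectories for every pulse, whether or not it is sent. Each fate is determined by its own trajectory, since the cores always absorb. Call a bit *bad* if its window contains no arrival from its own pulse, or contains an arrival from another pulse. A bit that is not bad is read correctly, whatever data are sent.

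Fix one packet and one of its hops, into node $z$. Let $N$ be the number of arrivals at $z$ during that frame from all pulses other than these $b$. For each hop of each route, the expected release rate is at most $2Mb/F$ at all times. So by (9) and (10),

$$EN=O\Big(Mb\sum_w\frac{q(w,z)}{K^2\sigma_w^2}\Big)=O\big(\gamma F/\sigma_z^2\big).$$

Also $b\sigma_z^2/F=O(\gamma)$. Put $N_0=F/(400\sigma_z^2)$. We fix $\gamma$ so small that, for every hop,

$$EN\le N_0/2,\qquad Mb\le N_0,\qquad hbM\le tK^2.$$

The second inequality ensures that each window lies within its slot. The third bounds the total number of molecules by $PtK^2$.

Different pulses make independent contributions to $N$, each between $0$ and $M$. The Chernoff bound gives

$$\Pr(N>N_0)\le e^{-N_0/(6M)}\le e^{-b/6}.$$

Now condition on the other pulses, suppose $N\le N_0$, and reveal our $b$ pulses in order. Let $N_i$ count the arrivals at $z$ in slot $i$ from the other pulses and from our earlier pulses. The conditional probability that bit $i$ is bad is at most

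$$\frac1{100}+\frac{2b\sigma_z^2}{F}\,N_i.$$

Since $\sum_iN_i\le N+Mb\le2N_0$, these conditional probabilities sum to at most $b/50$. An indicator $I$ with conditional mean $p$ has $e^{I-(e-1)p}$ of conditional mean at most 1. Multiplying over the bits and applying Markov's inequality gives

$$\Pr(\text{at least }b/10\text{ bad bits})\le e^{(e-1)b/50-b/10}\le e^{-b/20}.$$

The code corrects fewer than $b/10$ errors. By a union bound over packets and hops, the message is wrong with probability at most

$$2Ph\,e^{-b/20}=O(K^{n+1})\,e^{-b/20}.$$

For $c_0$ large, this is $e^{-\Omega(tK)}$, and Fano's inequality gives $I(W;Y)=\Omega(PtK)$ for a uniform message. With $k$ species, run an independent copy of the scheme for each species on the same nodes. ∎

### B. Proof of Lemma 3

As in [1], we encode the message in release times. Use the absorbing receiver $\{|x|\ge1\}$, and let $p>0$ be the probability of reaching it within unit time. Call a pair of a species and a unit time interval a *position*. There are $Q=k\lfloor t\rfloor$ positions.

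Fix an integer $L_0$ with $p\log L_0\ge2\log2$. If $Q<L_0$, the claimed bound is a constant, and sending or withholding one molecule suffices. Otherwise let

$$m'=\min\{m,\lfloor Q/L_0\rfloor\}=\Omega(m),\qquad L=\lfloor Q/m'\rfloor\ge L_0.$$

Form $m'$ disjoint groups of $L$ positions. In group $i$, choose a position $W_i$ independently and uniformly. Release one molecule of that species at the start of that interval.

Let $\mathcal L_i$ be the set of positions in group $i$ at which an arrival occurs. Then $\sum_i|\mathcal L_i|\le m'$. The event $W_i\in\mathcal L_i$ has probability at least $p$. If $W_i$ and $Y$ were independent with the same marginals, it would have probability $E|\mathcal L_i|/L$. Data processing for relative entropy therefore gives

$$I(W_i;Y)\ge p\log\frac L{E|\mathcal L_i|}-\log2.$$

By independence of the $W_i$ and Jensen's inequality,

$$I(W;Y)\ge\sum_iI(W_i;Y)\ge m'(p\log L-\log2)\ge\tfrac p2\,m'\log L.$$

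Since $L\ge\max\{L_0,\ kt/(4m)\}$, this is $\Omega(m\log(2kt/m))$. ∎

### C. Proof of Lemma 4

Let $K=\lceil c_2K_*\log(1/t)\rceil$, where $c_2\ge2$ is a constant. Since $K_*\ge1/t$, we have $K\ge c_2t^{-1}\log(1/t)$. The function $K/\log(2K)$ is increasing for $K\ge2$, so $tK\ge c_0\log(2K)$ when $c_2$ is large enough.

Let $P=\lfloor m/(tK^2)\rfloor$. Then $P\le K^n$, because $K\ge K_*\ge(m/t)^{1/(n+2)}$.

We also have $P\ge1$ when $c_1$ is large enough. If $K_*=1/t$, this follows from $tK^2\le4c_2^2t^{-1}\log^2(1/t)$. Otherwise $K_*\le(m/t)^{1/3}$, and it suffices that $(m/t)^{1/3}\ge4c_2^2\log^2(1/t)$. This holds because $m/t\ge c_1t^{-2}\log^2(1/t)$.

Lemma 1 now gives

$$C(t,m)=\Omega(PtK)=\Omega(m/K)=\Omega\big(G(t,m)/\log(1/t)\big).\qquad∎$$
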